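# Uniqueness by advection in linearly solvable mean field games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of the advection term on uniqueness in linearly solvable mean field games (MFGs) is studied. The drift is a smooth, steady, incompressible field on the torus, and the running coupling need not be monotone. Large multiples of a field are shown to give uniqueness for every bounded $L^2$-Lipschitz coupling if and only if the field has no nonconstant $H^1$ eigenfunction. For uniform data and couplings of small amplitude, the critical Lipschitz constant is identified, together with its limit under strong advection. Unbounded attractive local couplings of at most mass-critical growth are then considered. If the reward for aggregation has bound $\theta<1$ relative to a normalized Fisher information, all equilibrium densities are bounded independently of the drift and the horizon, and fast mixing gives uniqueness. For every $\theta>1$, in dimension at least two, there is a coupling that has infinitely many equilibria for every such drift.

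## 1. Introduction

*Mean field games (MFGs)* describe the Nash equilibria of a large population through a backward Hamilton–Jacobi–Bellman (HJB) equation and a forward Fokker–Planck (FP) equation [1]. When the control cost is quadratic and matched to the noise, the Cole–Hopf transformation makes each equation linear [2]. Inoue, Ito, Kashiwabara, Saito and Yoshida [3] extended this reduction to players carried by an advection term $f(x)$, obtaining the *linearly solvable MFGs (LS-MFGs)*. They combined it with fictitious play [4] and proved convergence to the equilibrium for monotone couplings.

Without monotonicity, equilibria need not be unique [5, 6], and several remedies are known. Reference [5] uses a short horizon, Ref. [7] a large discount, and Ref. [8] a common noise. The two works closest to ours allow arbitrary horizons. Cirant and Porretta [9] show that diffusion compensates for mild anti-monotonicity. For Hamiltonians of quadratic growth, they bound the equilibria uniformly in the horizon when the attraction grows like $m^\alpha$ with $\alpha<2/n$; their constants depend on bounds for the Hamiltonian, and hence on the size of $f$. Cecchin, Conforti, Durmus and Eichinger [10] treat interactions that are small compared with the contraction rate of a confining drift. Neither method gains from a strong volume-preserving drift. The role of the exponent $2/n$ for existence is studied in Refs. [11, 12].

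For forward equations, such drifts are well understood. Constantin, Kiselev, Ryzhik and Zlatoš [13] characterized the *relaxation enhancing* fields, whose large multiples make advection–diffusion relax arbitrarily fast. Mixing suppresses chemotactic blow-up [14, 15], and ergodicity under random mixing is studied in Ref. [16]. In a game, however, the players anticipate the drift and can steer against it.

In this paper, we ask which advection terms in the LS-MFG can replace monotonicity, and how much attraction they can overcome. We consider smooth, steady, incompressible drifts on the torus, isotropic noise and control cost, and a terminal cost independent of the density. Our contributions are the following.

1. The fields that restore uniqueness are characterized. Large multiples of $u$ give uniqueness for every bounded $L^2$-Lipschitz coupling and all horizons exactly when $u$ is relaxation enhancing. Fixed-point iteration and fictitious play then converge at explicit rates. For any other field and any horizon, one smooth coupling has two equilibria at every amplitude of the field (see Theorems 3.1 and 3.3).

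2. The critical Lipschitz constant is determined for uniform data and couplings of small amplitude. It lies between $\nu/(2\tau)$ and $11\nu/\tau$, where $\nu$ is the viscosity and $\tau$ the dissipation time. Under strong advection it tends to $\nu^2$ times the least Dirichlet energy of a normalized mean-zero eigenfunction of the field (see Theorem 3.2).

3. The limit of this mechanism is found for local couplings that are bounded above and whose attraction grows at most like $m^{2/n}$. It is given by a relative bound $\theta$ of the reward with respect to the Fisher information. For $\theta<1$ we prove a density bound independent of the drift and the horizon, and uniqueness for small $\tau$. For our Hamiltonian, this extends the density bound of Ref. [9] to the critical exponent and removes its dependence on $f$. For $n\ge2$ and every $\theta>1$, we construct a coupling that has infinitely many equilibria whatever the drift (see Theorems 3.4 and 3.5).

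Section 2 reviews LS-MFGs and dissipation times. The results are stated in Section 3 and proved in Section 4. Section 5 contains examples, and Section 6 concludes the paper.

**Notation.** We set $\Omega=\mathbb R^n/\mathbb Z^n$ and $Q_T=\Omega\times(0,T)$. The set of bounded probability densities on $\Omega$ is $\mathcal P(\Omega)$. The symbols $\|\cdot\|_p$ and $(\cdot,\cdot)$ denote the norm of $L^p(\Omega)$ and the product of $L^2(\Omega)$, while $\|\cdot\|_T$ and $(\cdot,\cdot)_T$ refer to $L^2(Q_T)$. We write $\Pi\varphi=\langle\varphi\rangle=\int_\Omega\varphi$ and $\operatorname{osc}\varphi=\sup\varphi-\inf\varphi$.

## 2. Review of LS-MFGs and dissipation times

Each player follows $\mathrm dX_t=(f(X_t)+a_t)\,\mathrm dt+\sqrt{2\nu}\,\mathrm dB_t$, with running cost $\frac12|a_t|^2+g(X_t,m(t))$ and terminal cost $v_T(X_T)$. With $\mathcal L=\nu\Delta+f\cdot\nabla$, the MFG equations are

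$$
\begin{aligned}
-\partial_tv&=\mathcal Lv-\tfrac12|\nabla v|^2+g(x,m(t)),& v(T)&=v_T,\\
\partial_tm&=\mathcal L^*m+\operatorname{div}(m\nabla v),& m(0)&=m_0.
\end{aligned}\tag{2.1}
$$

An *equilibrium* is a solution with $v,m\in W^{2,1}_p(Q_T)$ for all $p<\infty$. The following assumption is in force throughout.

**Assumption 2.1.** The viscosity $\nu>0$ is fixed, $f$ is smooth with $\operatorname{div}f=0$, $v_T\in C^2(\Omega)$, and $m_0\in C^2(\Omega)\cap\mathcal P(\Omega)$.

We set
$$\lambda=2\nu,\qquad D=\max\{3,\ \|m_0\|_\infty,\ e^{\operatorname{osc}v_T/\lambda}\}.$$
The data $m_0=1$, $v_T=0$ are called *uniform*.

Replace the coupling in (2.1) by a given $c\in L^\infty(Q_T)$. As in Refs. [2, 3], the unique solution is $v^c=-\lambda\ln\psi$, $m^c=\psi\tilde\psi$, where

$$
\begin{aligned}
-\partial_t\psi&=\mathcal L\psi-c\psi/\lambda,&\psi(T)&=e^{-v_T/\lambda},\\
\partial_t\tilde\psi&=\mathcal L^*\tilde\psi-c\tilde\psi/\lambda,&\tilde\psi(0)&=m_0/\psi(0).
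\end{aligned}\tag{2.2}
$$

By linear parabolic theory, $\psi,\tilde\psi\in W^{2,1}_p(Q_T)$ for all $p<\infty$. Moreover, $\psi>0$, and $\tilde\psi>0$ for $t>0$. Equilibria correspond to the fixed points of the *best response* $\mathcal Tm=m^{g(\cdot,m)}$.

We use two standard descriptions of $m^c$. First, let $F_c=\int_0^Tc(X_t,t)\,\mathrm dt$. Weight the law of the uncontrolled diffusion started at $x$ by $e^{-(F_c+v_T(X_T))/\lambda}$, and normalize it to a probability $\mathbb P^c_x$. By Girsanov's theorem, $\mathbb P_x^c$ is the law of the diffusion with drift $f-\nabla v^c$. Hence
$$(h,m^c)_T=\int_\Omega m_0(x)\,\mathbb E^c_xF_h\,\mathrm dx\qquad(h\in L^\infty(Q_T)).\tag{2.3}$$

Second, let $\Phi(c)=(v^c(0),m_0)$. If $a$ is bounded and $\partial_tm=\mathcal L^*m-\operatorname{div}(ma)$ with $m(0)=m_0$, then differentiating $(v^c(t),m(t))$ gives
$$\int_{Q_T}m\left(\tfrac12|a|^2+c\right)+(v_T,m(T))=\Phi(c)+\tfrac12\int_{Q_T}m|a+\nabla v^c|^2.\tag{2.4}$$

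Let $P_t=e^{t\mathcal L}$, with kernel $p_t(x,y)$. The *dissipation time* and the *mixing time* of $f$ are
$$\tau=\inf\{t>0:\|P_t-\Pi\|_{2\to2}\le\tfrac12\},\qquad \tau_\infty=\inf\{t>0:\sup|p_t-1|\le\tfrac12\}.$$
Both norms are continuous and nonincreasing for $t>0$. The next estimates follow from Nash's argument [17].

**Proposition 2.1.** There is a constant $C$, depending only on $n$, such that
$$\sup|p_t-1|\le C(\nu t)^{-n/2},\qquad \tau\le\tau_\infty\le t_0:=\frac C\nu,\qquad \tau_\infty\le C\tau\ln\Big(2+\frac1{\nu\tau}\Big).$$

*Proof.* See Appendix. ∎

Finally, let $C_n$ be the best constant in $\int|q|^{2+4/n}\le C_n\|\nabla q\|_2^2\|q\|_2^{4/n}$ on $\mathbb R^n$ [18]. On the torus we have (see Appendix)
$$\int_\Omega|q|^{2+4/n}\le C_n\big(\|\nabla q\|_2^2+C\|q\|_2^2\big)\|q\|_2^{4/n}.\tag{2.5}$$

## 3. Main results

### 3.1 Bounded couplings

Let $\mathcal G(K,L)$ be the class of couplings such that, for all $m,m'\in\mathcal P(\Omega)$,
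$$\|g(\cdot,m)\|_\infty\le K,\qquad\|g(\cdot,m)-g(\cdot,m')\|_2\le L\|m-m'\|_2.$$
These classes contain the smoothing couplings analyzed in Ref. [3] and the local couplings used in its experiments, with either sign.

**Theorem 3.1.** Let $g\in\mathcal G(K,L)$ and $H=De^{K\tau_\infty/\nu}$. Suppose that
$$\varrho:=3H^{12}L\tau/\nu<1.$$
Then, for every $T>0$, there is exactly one equilibrium, and $m\le H^3$. For any bounded flow of probability densities $m^{(0)}$, we have $\|\mathcal T^km^{(0)}-m\|_T\le\varrho^k\|m^{(0)}-m\|_T$. The fictitious play iterates $m^{(k+1)}=\mathcal T\big(\frac1{k+1}\sum_{j=0}^km^{(j)}\big)$ satisfy
$$\|m^{(k+1)}-m\|_T\le\varrho\Big(\frac2{k+2}\Big)^{1-\varrho}\|m^{(0)}-m\|_T.$$

To describe the exact threshold, for $h\in L^2(Q_T)$ let $w_h$ solve $-\partial_tw_h-\mathcal Lw_h=h$ with $w_h(T)=0$. We define
$$\chi(f)=\sup_{T>0}\ \sup_{h\ne0}\frac{\|\nabla w_h\|_T^2}{\|h\|_T^2},\qquad\kappa_*(f)=\frac1{\chi(f)}.$$
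For a smooth divergence-free field $u$, we define
$$\mu(u)=\inf\big\{\|\nabla\varphi\|_2^2:\ \varphi\in H^1(\Omega;\mathbb C),\ \langle\varphi\rangle=0,\ \|\varphi\|_2=1,\ u\cdot\nabla\varphi=i\omega\varphi\text{ for some }\omega\in\mathbb R\big\},$$
with $\inf\emptyset=\infty$. The relaxation enhancing fields are those with $\mu(u)=\infty$ [13]. The same quantity gives the limiting spectral gap under a growing drift [19].

**Theorem 3.2.** Let the data be uniform.

1. If $L<\kappa_*(f)$, there is $K>0$, depending on $f$, $\nu$ and $L$, such that each $g\in\mathcal G(K,L)$ has exactly one equilibrium for every $T$.
2. Let $g(x,m)=g_0(m(x))$, where $g_0$ is bounded, Lipschitz, nonincreasing, and differentiable at $1$. If $-g_0'(1)>\kappa_*(f)$, there are at least two equilibria for all large $T$.
3. We have
$$\max\Big\{4\pi^2\nu^2,\frac{\nu}{2\tau}\Big\}\le\kappa_*(f)\le\frac{11\nu}{\tau}.$$
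4. For every smooth divergence-free $u$, we have $\kappa_*(Au)\le\nu^2\mu(u)$ for all $A\in\mathbb R$, and
$$\lim_{A\to\infty}\kappa_*(Au)=\nu^2\mu(u).$$

In (2), $g_0$ can have Lipschitz constant $-g_0'(1)$ and arbitrarily small amplitude. Thus (1) fails for every $L>\kappa_*(f)$.

**Theorem 3.3.** Let $f=Au$, where $u$ is smooth and divergence-free.

1. If $\mu(u)=\infty$, then for all $K,L,D$ there is $A_0$ such that Theorem 3.1 applies to every $g\in\mathcal G(K,L)$ and every $A\ge A_0$. In particular, $A_0$ does not depend on $T$.
2. If $\mu(u)<\infty$, then for every $T>0$ there is a trigonometric polynomial $\eta$ such that the game with $g(\cdot,m)=\eta*m$ and uniform data has at least two equilibria for every $A\in\mathbb R$.

### 3.2 Unbounded attraction

We next consider local couplings $g(x,m(x))$ that may reward concentration without bound.

**Assumption 3.1.** The function $g:\Omega\times[0,\infty)\to\mathbb R$ is continuous, and locally Lipschitz in its second variable uniformly in $x$. There are $K,\theta\ge0$ such that
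$$-K(1+s^{2/n})\le g(x,s)\le K,\tag{3.1}$$
$$-\int_\Omega g(x,q^2)\,q^2\le2\nu^2\theta\,\|\nabla q\|_2^2+K\qquad(q\in H^1(\Omega),\ \|q\|_2=1).\tag{3.2}$$

By (2.5), condition (3.1) implies (3.2) for some $\theta$ after enlarging $K$. What matters is the value of $\theta$.

**Theorem 3.4.** Suppose that Assumption 3.1 holds with $\theta<1$.

1. Every equilibrium satisfies $m\le R_0$, where $R_0$ depends only on $n,\nu,K,\theta,D$. In particular, $R_0$ is independent of $f$ and $T$.
2. There is $\tau_0>0$, depending only on these quantities and the local Lipschitz constants of $g$, such that there is exactly one equilibrium for every $T$ whenever $\tau\le\tau_0$.

**Theorem 3.5.** Let $n\ge2$ and $\theta>1$. There is a coupling satisfying Assumption 3.1 with this $\theta$ such that (2.1) has infinitely many equilibria for every $T>0$ and all $f,m_0,v_T$ satisfying Assumption 2.1.

**Remark 3.1.** Theorem 3.5 contrasts with the Keller–Segel equation on the two- and three-dimensional torus, where sufficiently strong mixing prevents blow-up for any given smooth initial density, whatever its mass [14]. The borderline case $\theta=1$ is not decided here.

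## 4. Proof of theorems

### 4.1 Contraction of the best response

**Proposition 4.1.** Let $|c|\le K$, and let $H$ be as in Theorem 3.1. Then $\sup\psi(t)\le H\inf\psi(t)$ for all $t$, and $m^c\le H^3$. If $m_0=1$, then also $m^c\ge H^{-3}$.

*Proof.* Put $E=e^{K\tau_\infty/\nu}$, so that $H=DE$. The comparison principle gives
$$e^{-K(t-s)/\lambda}P_{t-s}\psi(t)\le\psi(s)\le e^{K(t-s)/\lambda}P_{t-s}\psi(t)\qquad(s\le t).\tag{4.1}$$
Take $t=\min\{s+\tau_\infty,T\}$. Either $\frac12\le p_{t-s}\le\frac32$ or $t=T$. In both cases $\sup\psi(s)\le DE\inf\psi(s)$.

The forward version of (4.1) gives $\sup\tilde\psi(t)\le H\inf\tilde\psi(t)$ for $t\ge\tau_\infty$. Since $\sup\tilde\psi(0)\le DH\langle\tilde\psi(0)\rangle$, it also gives $\sup\tilde\psi(t)\le H^2\langle\tilde\psi(t)\rangle$ for $t\le\tau_\infty$. Therefore
$$m^c(t)\le H^3\inf\psi(t)\,\langle\tilde\psi(t)\rangle\le H^3\langle m^c(t)\rangle=H^3.$$
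If $m_0=1$, the same argument gives $\sup\tilde\psi(t)\le H^2\inf\tilde\psi(t)$ for all $t$. Then $1\le\sup m^c(t)\le H^3\inf m^c(t)$. ∎

**Proposition 4.2.** If $|c|,|c'|\le K$, then
$$\|m^c-m^{c'}\|_T\le\frac{3H^{12}\tau}{\nu}\|c-c'\|_T.$$

*Proof.* Differentiating (2.3), we obtain for bounded $h,h'$
$$\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}(h,m^{c+sh'})_T=-\mathcal B_c(h,h'),\qquad\mathcal B_c(h,h'):=\frac1\lambda\int_\Omega m_0(x)\operatorname{Cov}^c_x(F_h,F_{h'})\,\mathrm dx.\tag{4.2}$$
The form $\mathcal B_c$ is symmetric and nonnegative. By the Cauchy–Schwarz inequality and integration along the segment from $c$ to $c'$, it suffices to show that $\mathcal B_c(h,h)\le3H^{12}\tau\nu^{-1}\|h\|_T^2$ whenever $|c|\le K$.

We work under the Markov law $\int_\Omega\mathbb P_x^c\,\mathrm dx$. By Proposition 4.1, its marginal densities lie in $[H^{-3},H^3]$. Its transition density from time $s$ to $s+\tau$ is the kernel of the backward equation in (2.2), multiplied by $\psi(y,s+\tau)$ and normalized. It is therefore at least $e^{-K\tau/\nu}H^{-1}p_\tau\ge H^{-2}p_\tau$.

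We compare variances in the manner of Holley and Stroock [20], using $\operatorname{Var}Y=\min_b\mathbb E(Y-b)^2$. For $Y=\varphi(X_{s+\tau})$,
$$
\begin{aligned}
\mathbb E\operatorname{Var}(Y\mid X_s)&\ge H^{-5}\int_\Omega\big(P_\tau\varphi^2-(P_\tau\varphi)^2\big)\\
&\ge\tfrac34H^{-5}\|\varphi-\langle\varphi\rangle\|_2^2\ \ge\ \tfrac34H^{-8}\operatorname{Var}Y.
\end{aligned}
$$
Thus conditioning across an interval of length $\tau$ multiplies the standard deviation by at most $\vartheta=1-\frac38H^{-8}$. The Markov property gives
$$|\operatorname{Cov}(h(X_s,s),h(X_t,t))|\le H^3\vartheta^{\lfloor|t-s|/\tau\rfloor}\|h(s)\|_2\|h(t)\|_2.$$
By Young's convolution inequality,
$$\operatorname{Var}F_h\le\frac{2\tau H^3}{1-\vartheta}\|h\|_T^2=\tfrac{16}3H^{11}\tau\|h\|_T^2.$$
Finally, $m_0\le H$ and $\int\operatorname{Var}_x^cF_h\,\mathrm dx\le\operatorname{Var}F_h$. Dividing by $\lambda=2\nu$ proves the claim. ∎

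*Proof of Theorem 3.1.* The flows of probability densities bounded by $H^3$ form a closed subset of $L^2(Q_T)$. The map $\mathcal T$ takes its values in this set and is $\varrho$-Lipschitz. Banach's theorem gives the equilibrium and the first rate.

Let $e_k$ be the distance from $\frac1{k+1}\sum_{j\le k}m^{(j)}$ to $m$. Then $e_{k+1}\le(1-\frac{1-\varrho}{k+2})e_k$, so $e_k\le(\frac2{k+2})^{1-\varrho}e_0$. One more application of $\mathcal T$ gives the second rate. ∎

### 4.2 Equilibria of low energy

To produce additional equilibria we use the variational structure of potential games (cf. Refs. [1, 6, 11]). We need two types of coupling.

- (a) A bounded continuous local coupling $g(x,s)$, nonincreasing in $s$. We put $G(x,s)=\int_0^sg(x,r)\,\mathrm dr$ and $\mathsf G(m)=\int_\Omega G(x,m(x))\,\mathrm dx$.
- (b) The coupling $g(\cdot,m)=-\kappa\Pi_Nm$, where $\kappa>0$ and $\Pi_N$ projects onto the Fourier modes $0<|k|\le N$. We put $\mathsf G(m)=-\frac\kappa2\|\Pi_Nm\|_2^2$.

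In both cases, on bounded nonnegative functions of mass at most one, $|g|$ is bounded by some $K$ and
$$\mathsf G(m')\le\mathsf G(m)+(g(\cdot,m),m'-m).\tag{4.3}$$
For a controlled flow $(m,a)$ as in (2.4), define
$$J(m,a)=\tfrac12\int_{Q_T}m|a|^2+(v_T,m(T))+\int_0^T\mathsf G(m(t))\,\mathrm dt.$$

**Proposition 4.3.** For couplings of type (a) or (b), there is an equilibrium whose energy $J_*=J(m,-\nabla v)$ satisfies
$$J_*\le\Phi(c^\sharp)-(c^\sharp,m^\sharp)_T+\int_0^T\mathsf G(m^\sharp(t))\,\mathrm dt,\qquad c^\sharp=g(\cdot,m^\sharp),\tag{4.4}$$
for every bounded $m^\sharp\ge0$ with $\langle m^\sharp(t)\rangle\le1$. In particular, $J_*\le J(m^\sharp,a)$ for every bounded controlled flow $(m^\sharp,a)$.

*Proof.* By (2.4),
$$\mathcal J(c):=J(m^c,-\nabla v^c)=\Phi(c)-(c,m^c)_T+\int_0^T\mathsf G(m^c(t))\,\mathrm dt.$$
On the ball $|c|\le K$, the solutions of (2.2) are bounded in $W^{2,1}_p$. Hence weak-$*$ convergence of $c$ implies uniform convergence of $v^c$ and $m^c$. It follows that $\mathcal J$ attains its minimum $J_*$ on this ball, say at $c$.

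By (4.3), $\mathcal J(c^\sharp)$ is at most the right-hand side of (4.4), which proves that inequality. For $m^\sharp=m^c$, (4.4) and (2.4) give
$$J_*\le J_*-\tfrac12\int_{Q_T}m^c|\nabla v^c-\nabla v^{c^\sharp}|^2.$$
Thus $\nabla v^c=\nabla v^{c^\sharp}$, and the FP equation gives $m^{c^\sharp}=m^c$. So $(v^{c^\sharp},m^c)$ is an equilibrium of energy $J_*$. The last assertion follows from (4.4) and (2.4). ∎

### 4.3 The critical Lipschitz constant

For $b\in L^2(Q_T;\mathbb R^n)$, let $\rho_b$ be the weak solution of
$$\partial_t\rho_b=\mathcal L^*\rho_b-\operatorname{div}b,\qquad\rho_b(0)=0.$$
Since $(h,\rho_b)_T=(\nabla w_h,b)_T$, we have
$$\chi(f)=\sup_{T>0}\ \sup_{b\ne0}\frac{\|\rho_b\|_T^2}{\|b\|_T^2}.\tag{4.5}$$
Extending $b$ by zero shows that the inner supremum is nondecreasing in $T$.

*Proof of Theorem 3.2.* (1) We first show that, for fixed $f$ and as $K\to0$,
$$\sup m^c\to1,\qquad\sup|\nabla v^c|\to0,\tag{4.6}$$
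uniformly in $T$ and $|c|\le K$. Given $\varepsilon\in(0,\frac12)$, choose $t_1$ with $|p_{t_1}-1|\le\varepsilon$. For uniform data, the proof of Proposition 4.1 applies with $t_1$ in place of $\tau_\infty$ and $H_\varepsilon=\frac{1+\varepsilon}{1-\varepsilon}e^{Kt_1/\nu}$ in place of $H$. This gives the first limit.

For the second, put $t'=\min\{t+1,T\}$ and write
$$\psi(t)=P_{t'-t}\psi(t')-\frac1\lambda\int_t^{t'}P_{s-t}(c\psi)(s)\,\mathrm ds.$$
The first term is constant if $t'=T$. The standard estimate $\|\nabla P_s\varphi\|_\infty\le C_fs^{-1/2}\operatorname{osc}\varphi$ for $s\le1$, together with (4.1), yields
$$\|\nabla\psi(t)\|_\infty\le C_f'\,(H_\varepsilon-1+K)H_\varepsilon e^{K/\lambda}\inf\psi(t).$$
Letting $K\to0$ and then $\varepsilon\to0$ proves (4.6).

For bounded $h$, let $w$ solve $-\partial_tw-\mathcal Lw+\nabla v^c\cdot\nabla w=h$ with $w(T)=0$. Under $\mathbb P_x^c$, Itô's formula gives $F_h=w(x,0)+\sqrt{2\nu}\int_0^T\nabla w\cdot\mathrm dB$. Hence $\mathcal B_c(h,h)=\int_{Q_T}m^c|\nabla w|^2$. By the definition of $\chi$,
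$$\|\nabla w\|_T\le\sqrt\chi\,\big(\|h\|_T+\sup|\nabla v^c|\,\|\nabla w\|_T\big).$$
Thus $\mathcal B_c(h,h)\le(\chi+o(1))\|h\|_T^2$ as $K\to0$. Since $L\chi<1$, (4.2) shows that $\mathcal T$ is a contraction for small $K$.

(2) The density $m=1$, with $v=g_0(1)(T-t)$, is an equilibrium of energy $T\mathsf G(1)$. Put $\kappa=-g_0'(1)$. By (4.5) and density, for all large $T$ there is $b\in C_c^\infty(Q_T;\mathbb R^n)$ with $\kappa\|\rho_b\|_T^2>\|b\|_T^2$. For small $\varepsilon$, the pair $m=1+\varepsilon\rho_b$, $a=\varepsilon b/m$ is a controlled flow. Since $\langle\rho_b\rangle=0$,
$$J(m,a)=T\mathsf G(1)+\frac{\varepsilon^2}2\big(\|b\|_T^2-\kappa\|\rho_b\|_T^2\big)+o(\varepsilon^2).\tag{4.7}$$
Proposition 4.3 provides an equilibrium of energy less than $T\mathsf G(1)$.

(3) Subtracting $\langle h(t)\rangle$ from $h$ does not change $\nabla w_h$, so let $h$ have mean zero. The energy identity gives $\nu\|\nabla w_h\|_T^2\le\|h\|_T\|w_h\|_T$. We also have
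$$\|w_h\|_T\le\frac1{2\pi}\|\nabla w_h\|_T,\qquad\|w_h\|_T\le\|h\|_T\int_0^\infty\|P_s-\Pi\|_{2\to2}\,\mathrm ds\le2\tau\|h\|_T.$$
These prove both lower bounds on $\kappa_*$.

Since $P_\tau$ is compact, there is a mean-zero $\varphi$ with $\|\varphi\|_2=1$ and $\|P_\tau\varphi\|_2=\frac12$. Take $T=2\tau$, $s=T-t$, and $h=\tau^{-1}\mathbf 1_{\{s<\tau\}}P_s\varphi$. Then $w_h=\min\{s/\tau,1\}P_s\varphi$ and $\|h\|_T^2\le1/\tau$. Moreover,
$$\nu\|\nabla w_h\|_T^2\ge\tfrac12\big(\|P_\tau\varphi\|_2^2-\|P_{2\tau}\varphi\|_2^2\big)\ge\tfrac3{32}.$$
Hence $\kappa_*\le32\nu/(3\tau)\le11\nu/\tau$.

(4) Let $\varphi,\omega$ be admissible in the definition of $\mu(u)$. For $f=Au$, a direct calculation shows that
$$b=e^{-iA\omega t}\big(\nabla(-\Delta)^{-1}\varphi+\nu t\nabla\varphi\big)\quad\text{gives}\quad\rho_b=te^{-iA\omega t}\varphi.\tag{4.8}$$
Apply (4.5) to the real and imaginary parts and let $T\to\infty$. We obtain $\chi(Au)\ge\nu^{-2}\|\nabla\varphi\|_2^{-2}$, so $\kappa_*(Au)\le\nu^2\mu(u)$.

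For the limit, we use a compactness argument of the type found in Refs. [19, 21]. Extend a mean-zero $h$ by zero to all $t\in\mathbb R$, and write $w_h(t)=\int_t^\infty P_{s-t}h(s)\,\mathrm ds$. Plancherel's theorem in time gives
$$\chi(f)\le\sup_{\omega\in\mathbb R}\|\nabla(i\omega-\mathcal L)^{-1}\|_{2\to2}^2,$$
where the resolvent acts on mean-zero functions.

By (3), $\chi(Au)$ is bounded. Suppose that $\chi(A_ju)\to\chi_\infty>0$ with $A_j\to\infty$. Choose real $\omega_j$ and mean-zero $w_j,h_j$ such that
$$i\omega_jw_j-\nu\Delta w_j-A_ju\cdot\nabla w_j=h_j,\qquad\|h_j\|_2=1,\qquad\|\nabla w_j\|_2^2\ge\chi(A_ju)-1/j.$$
Pair the equation with $w_j$. The real part gives $\nu\|\nabla w_j\|_2^2\le\|w_j\|_2$, so $w_j$ is bounded in $H^1$. Along a subsequence, $w_j\to w$ weakly in $H^1$ and strongly in $L^2$, and $\|\nabla w_j\|_2^2\to\beta\ge\chi_\infty$. In particular, $\|w\|_2\ge\nu\beta>0$.

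The imaginary part then shows that $\omega_j/A_j$ is bounded, and we may assume that it tends to some $\omega$. Dividing the equation by $A_j$ and passing to the limit gives $u\cdot\nabla w=i\omega w$. Therefore
$$\mu(u)\le\frac{\|\nabla w\|_2^2}{\|w\|_2^2}\le\frac1{\nu^2\beta}\le\frac1{\nu^2\chi_\infty}.$$
This proves the limit, including the case $\mu(u)=\infty$. ∎

*Proof of Theorem 3.3.* If $\mu(u)=\infty$, Theorem 3.2-(3), (4) give $\tau\to0$ as $A\to\infty$, as is known from Ref. [13]. By Proposition 2.1, $\tau_\infty\to0$. Hence $H\to D$ and $\varrho\to0$.

If $\mu(u)<\infty$, take $\varphi$ and $b$ as in (4.8), and $N$ with $\Pi_N\varphi\ne0$. The norms $\|b\|_T$ and $\|\Pi_N\rho_b\|_T$ do not depend on $A$. We can therefore fix $\kappa$ such that $\kappa\|\Pi_N\rho_b\|_T^2>\|b\|_T^2$ for all $A$. For each $A$, this inequality holds for the real or imaginary part of $b$, and then for a smooth compactly supported approximation of that part.

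The coupling $-\kappa\Pi_Nm$ is a convolution with a trigonometric polynomial, and $(v,m)=(0,1)$ is an equilibrium. Expansion (4.7) holds with $\Pi_N\rho_b$ in place of $\rho_b$. Proposition 4.3 gives a second equilibrium. ∎

### 4.4 A density bound independent of the drift

In this subsection, Assumption 3.1 holds with $\theta<1$, $(v,m)$ is an equilibrium, and $c=g(x,m)$. The constants $C$ depend only on $n,\nu,K,\theta,D$. We set
$$I(t)=2\nu^2\|\nabla\sqrt{m(t)}\|_2^2,\qquad S(t)=\int_\Omega m\ln m,\qquad e(t)=\tfrac12\int_\Omega m|\nabla v|^2.$$
By Jensen's inequality and (2.5),
$$0\le S\le\frac n2\int_\Omega m^{1+2/n}\le C(1+I).\tag{4.9}$$

**Proposition 4.4.** If $0\le s\le t\le T$ and $t-s\le t_0$, then $\int_s^tI\le C$.

*Proof.* Since $\operatorname{div}f=0$, the FP equation gives $\nu S'=-\nu\int\nabla m\cdot\nabla v-2I$ for a.e. $t>0$. Hence
$$e-I-\nu S'=\tfrac12\int_\Omega m|\nabla v+\nu\nabla\ln m|^2\ge0.$$
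As $S$ is continuous on $[0,T]$, this shows that $I\in L^1(0,T)$. We also have $\frac{\mathrm d}{\mathrm dt}(v,m)=-e-(c,m)$, and $-(c,m)\le\theta I+K$ by (3.2). Therefore
$$(1-\theta)\int_s^tI+\nu\big(S(t)-S(s)\big)\le K(t-s)+(v(s),m(s))-(v(t),m(t)).\tag{4.10}$$

The lower bound in (4.1) uses only $c\le K$, so it is available here. If $t-s\ge t_0$, it gives $\psi(s)\ge\frac12e^{-K(t-s)/\lambda}\langle\psi(t)\rangle$. Jensen's inequality gives $\ln\langle\psi(t)\rangle\ge(\ln\psi(t),m(t))-S(t)$. Thus
$$\sup v(s)\le K(t-s)+\lambda\ln2+(v(t),m(t))+\lambda S(t).$$
If $t=T$, we use instead $\sup v(s)\le K(T-s)+\sup v_T$. Substituting into (4.10), we find that whenever $t-s\ge t_0$ or $t=T$,
$$(1-\theta)\int_s^tI\le2K(t-s)+\lambda\ln D+\nu S(s)+\nu S(t)\mathbf 1_{\{t<T\}}.\tag{4.11}$$

Extend $I$ by zero outside $[0,T]$. Fix $t_*\in[0,T]$ and set $Y(r)=\int_{t_*-r}^{t_*+r}I$. For $r\ge t_0$, (4.11) applies to $[t_*-r,t_*+r]\cap[0,T]$. We bound $S$ at interior endpoints by (4.9), and use $S(0)\le\ln D$. This gives
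$$Y(r)\le C_1\big(1+r+Y'(r)\big)\qquad\text{for a.e. }r\ge t_0,$$
where $C_1$ has the same dependence as $C$. The function $Y$ is bounded. Multiplying by $e^{-r/C_1}$ and integrating to infinity, we obtain
$$Y(t_0)\le\int_{t_0}^\infty(1+r)e^{-(r-t_0)/C_1}\,\mathrm dr\le C.\qquad∎$$

Put $W=-c/\lambda$ and $p=1+n/2$, with conjugate exponent $p'=1+2/n$. By (3.1) and (4.9),
$$W\ge-K/\lambda,\qquad\|W(t)\|_p^p\le C(1+I(t)).\tag{4.12}$$
Both $\tilde\psi$ and the time reversal of $\psi$ are nonnegative solutions of an equation
$$\partial_ty=\nu\Delta y\mp f\cdot\nabla y+Wy.\tag{4.13}$$
In the second case, $W$ and $I$ are also reversed in time.

**Proposition 4.5.** Let $y$ be either of these solutions, and $Z(t)=\|y(t)\|_4^4/\langle y(t)\rangle^4$. Then $Z(t)\le CZ(0)$ for all $t$. Moreover, $\|y(t)\|_4\le C\|y(s)\|_4$ whenever $0\le t-s\le t_0$.

*Proof.* Let $z=y^2$ and $N=\|z\|_2^2$. The advection term integrates to zero, so
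$$N'=-3\nu\|\nabla z\|_2^2+4\int_\Omega Wz^2.$$
Hölder's inequality, (2.5) and Young's inequality give
$$4\int_\Omega Wz^2\le C\|W\|_p\big(\|z\|_{H^1}^2N^{2/n}\big)^{1/p'}\le\nu\|z\|_{H^1}^2+C\|W\|_p^pN.$$
By (4.12),
$$N'\le-\nu\|z\|_{H^1}^2+C(1+I)N.\tag{4.14}$$
Gronwall's lemma and Proposition 4.4 prove the second assertion.

For a function with $\langle y\rangle=1$, interpolation between $L^1$ and $L^{4p'}$, followed by (2.5), gives
$$N^{1+8/(3n)}\le\int_\Omega y^{4p'}\le C\|z\|_{H^1}^2N^{2/n}.$$
By homogeneity, $\|z\|_{H^1}^2\ge C^{-1}\langle y\rangle^4Z^{1+\delta}$ in general, where $\delta=2/(3n)$. In addition, $\langle y\rangle'\ge-(K/\lambda)\langle y\rangle$. Hence (4.14) implies
$$(Z^{-\delta})'\ge C^{-1}-C(1+I)Z^{-\delta}.$$
By Proposition 4.4, $Z(t)^{-\delta}\ge C^{-1}\big(Z(s)^{-\delta}+t-s\big)$ for $0\le t-s\le t_0$. Take $s=\max\{t-t_0,0\}$ and note that $Z(0)\ge1$. ∎

*Proof of Theorem 3.4.* (1) Since $\sup\psi(T)\le D\langle\psi(T)\rangle$, Proposition 4.5 gives $\|\psi(t)\|_4\le C\langle\psi(t)\rangle$. Let $t'=\min\{t+t_0,T\}$. The lower bound in (4.1) and Proposition 4.5 give
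$$\inf\psi(t)\ge C^{-1}\langle\psi(t')\rangle,\qquad\langle\psi(t)\rangle\le\|\psi(t)\|_4\le C\|\psi(t')\|_4\le C\langle\psi(t')\rangle.$$
Thus $\inf\psi(t)\ge C^{-1}\langle\psi(t)\rangle$. Since $\langle\psi\tilde\psi\rangle=1$, it follows that
$$\langle\psi(t)\rangle\langle\tilde\psi(t)\rangle\le C.\tag{4.15}$$

At the initial time, $\sup\tilde\psi(0)\le C/\langle\psi(0)\rangle$. Jensen's inequality gives $\langle\tilde\psi(0)\rangle\ge1/(m_0,\psi(0))\ge1/(D\langle\psi(0)\rangle)$. Hence $\sup\tilde\psi(0)\le C\langle\tilde\psi(0)\rangle$, and Proposition 4.5 gives $\|\tilde\psi(t)\|_4\le C\langle\tilde\psi(t)\rangle$. With (4.15) and (3.1), we obtain
$$\|m(t)\|_2\le C,\qquad\|W(t)\|_n\le C.$$

Let $y$ be either solution of (4.13), and let $\Gamma=\sup_t\|y(t)\|_\infty/\langle y(t)\rangle$, which is finite. By Proposition 2.1 and interpolation, $\|P_s\|_{1\to\infty}\le Cs^{-n/2}$ and $\|P_s\|_{n\to\infty}\le Cs^{-1/2}$ for $s\le1$. The same bounds hold for $P_s^*$.

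For $r\in(0,1]$, apply Duhamel's formula on $[\max\{t-r,0\},t]$. On this interval $\langle y(s)\rangle\le C\langle y(t)\rangle$. If $t<r$, we bound the initial term using $\|y(0)\|_\infty\le C\langle y(0)\rangle$. The result is
$$\Gamma\le Cr^{-n/2}+Cr^{1/2}\Gamma.$$
A sufficiently small $r$ gives $\Gamma\le C$. Then (4.15) yields $m=\psi\tilde\psi\le C=:R_0$.

(2) Let $R=\max\{R_0,(2D)^3\}$ and $g_R(x,s)=g(x,\min\{s,R\})$. This coupling belongs to some class $\mathcal G(K_R,L_R)$. By Proposition 2.1, for small $\tau$ it satisfies the hypothesis of Theorem 3.1 with $H\le2D$. Its unique equilibrium has $m\le R$, and so is an equilibrium for $g$. Conversely, by (1), every equilibrium for $g$ is an equilibrium for $g_R$. ∎

### 4.5 Infinitely many equilibria above the threshold

Condition (3.2) involves the reward $-sg(x,s)$, whereas the energy $J$ involves $-G(x,s)$, which is smaller for an attractive coupling. We first find a scale-invariant coupling for which the two have almost the same relative bound.

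*Proof of Theorem 3.5.* **Step 1: a scale-invariant coupling.** For $M>0$, let $\Theta(M)>0$ be the best constant in
$$\int_{\mathbb R^n}\min\{|x|^{-2},M|q|^{4/n}\}\,q^2\le\Theta(M)\|\nabla q\|_2^2\qquad(q\in C_c^\infty(\mathbb R^n),\ \|q\|_2\le1).\tag{4.16}$$
The inequality extends to $H^1$ by Fatou's lemma. For $n\ge2$ and $0<\beta<1$, the Caffarelli–Kohn–Nirenberg inequality [22] gives
$$\int_{\mathbb R^n}|x|^{-2(1-\beta)}|q|^{2+4\beta/n}\le C_\beta\|\nabla q\|_2^2\|q\|_2^{4\beta/n}.$$
Bounding the minimum by a weighted geometric mean, we get $\Theta(M)\le C_\beta M^\beta$ for every such $\beta$.

Choose $\varepsilon\in(0,1)$ with $\theta(1-\varepsilon)^2>1$. There is $M$ such that
$$\Theta(\varepsilon^{2/n}M)>(1-\varepsilon)\Theta(M).\tag{4.17}$$
Indeed, otherwise $\Theta(\varepsilon^{-2k/n})\ge(1-\varepsilon)^{-k}\Theta(1)$ for all $k\in\mathbb N$, which contradicts the preceding bound for small $\beta$. Fix this $M$, and define
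$$\Lambda=\frac{2\nu^2\theta}{\Theta(M)},\qquad g_\circ(x,s)=-\Lambda\min\{|x|^{-2},Ms^{2/n}\},\qquad G_\circ(x,s)=\int_0^sg_\circ(x,r)\,\mathrm dr.$$
Integrating only over $[\varepsilon s,s]$, we have
$$-G_\circ(x,s)\ge(1-\varepsilon)\Lambda\,s\min\{|x|^{-2},\varepsilon^{2/n}Ms^{2/n}\}.$$

The quotient defining $\Theta$ does not decrease when $q$ is multiplied by a number larger than one. So (4.17) provides $q\in C_c^\infty(\mathbb R^n)$ with $\|q\|_2=1$ and
$$-\int G_\circ(x,q^2)\ge2\nu^2\theta(1-\varepsilon)^2\|\nabla q\|_2^2.$$
For $q_\ell(x)=\ell^{-n/2}q(x/\ell)$, scaling gives a constant $\gamma>0$ with
$$2\nu^2\|\nabla q_\ell\|_2^2+\int G_\circ(x,q_\ell^2)=-2\gamma\ell^{-2}.\tag{4.18}$$

We now regard $g_\circ$ as a coupling on $\Omega$, with $|x|$ the distance to $0$. Identity (4.18) remains valid for small $\ell$. To check (3.2), take smooth $\zeta_1,\zeta_2$ with $\zeta_1^2+\zeta_2^2=1$, where $\zeta_1=1$ on $\{|x|\le\frac14\}$ and $\zeta_1$ is supported in $\{|x|<\frac12\}$. For $\varphi\in H^1(\Omega)$ with $\|\varphi\|_2=1$, identity (A.1) gives $\|\nabla(\zeta_1\varphi)\|_2^2\le\|\nabla\varphi\|_2^2+C$. Apply (4.16) to $\zeta_1\varphi$, and use $-g_\circ\le16\Lambda$ on $\{|x|>\frac14\}$. This proves (3.2) for $g_\circ$ with the given $\theta$. Consequently, every $g$ with $g_\circ\le g\le0$ satisfies (3.1) and (3.2) for a suitable $K$.

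**Step 2: insertion of plateaus.** We construct nondecreasing Lipschitz functions $\sigma_j$ with $0\le\sigma_j(s)\le s^{2/n}$, each constant on a half-line $[b_j,\infty)$. We write
$$g_j(x,s)=-\Lambda\min\{|x|^{-2},M\sigma_j(s)\},$$
and denote its primitive by $G_j$. Start with $\sigma_1=0$ and $b_1=1$.

Suppose that $\sigma_j$ is given. By Proposition 4.1 and $\tau_\infty\le t_0$, there is $R_j\ge b_j$ that bounds the density of every equilibrium for $g_j$, for all $f$, all $T$, and all data with $D\le j+2$. Define
$$\hat\sigma(s)=\sigma_j(s)+\min\{(s-R_j)_+,1\}\,\big(s^{2/n}-\sigma_j(s)\big).$$
This function is nondecreasing and equals $s^{2/n}$ for $s\ge R_j+1$. The primitive of the corresponding coupling therefore differs from $G_\circ$ by at most $\Lambda M(R_j+1)^{1+2/n}$.

Choose $\ell_{j+1}\le1/(j+1)$ so small that this constant is at most $\gamma\ell_{j+1}^{-2}$ and (4.18) holds on $\Omega$. Set
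$$b_{j+1}=\max\{R_j+1,\|q_{\ell_{j+1}}\|_\infty^2\},\qquad\sigma_{j+1}(s)=\hat\sigma(\min\{s,b_{j+1}\}).$$
Then, for every $j\ge2$,
$$2\nu^2\|\nabla q_{\ell_j}\|_2^2+\int_\Omega G_j(x,q_{\ell_j}^2)\le-\gamma\ell_j^{-2}.\tag{4.19}$$
The numbers $R_j$ increase to infinity, and $g_k=g_j$ on $\Omega\times[0,R_j]$ for $k\ge j$. Hence $g=\lim_jg_j$ satisfies Assumption 3.1. It does not depend on $f$, $T$ or the data.

**Step 3: the energies tend to $-\infty$.** Fix $f,T,m_0,v_T$. In this step, $C$ may depend on them but not on $j$. For large $j$, the equilibrium for $g_j$ given by Proposition 4.3 has density at most $R_j$. It is therefore an equilibrium for $g$, and its energy $J_j$ is the same for both couplings.

Write $q_j=q_{\ell_j}$ and $c_j=g_j(x,q_j^2)$. In (4.4), take $m^\sharp=0$ for $t<T/2$ and $m^\sharp=q_j^2$ for $t>T/2$. Then $c^\sharp$ equals $0$ and $c_j$ on these intervals. Let $z$ solve $\partial_sz=\mathcal Lz-c_jz/\lambda$ with $z(0)=1$. The backward solution for $c^\sharp$ satisfies
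$$\psi(x,0)\ge(\min p_{T/2})\,e^{-\|v_T\|_\infty/\lambda}\,\langle z(T/2)\rangle,$$
where $\min p_{T/2}>0$. Completing the square and using $\operatorname{div}f=0$, we obtain
$$
\begin{aligned}
\frac{\mathrm d}{\mathrm ds}\int_\Omega q_j^2\ln z&=-\frac{(c_j,q_j^2)}\lambda+\int_\Omega\Big(\nu|q_j\nabla\ln z|^2+(q_jf-2\nu\nabla q_j)\cdot q_j\nabla\ln z\Big)\\
&\ge-\frac1\lambda\Big((c_j,q_j^2)+2\nu^2\|\nabla q_j\|_2^2+\tfrac12\|f\|_\infty^2\Big).
\end{aligned}
$$
Jensen's inequality gives $\ln\langle z\rangle\ge\int q_j^2\ln z-\int q_j^2\ln q_j^2$. The last integral equals $n\ln(1/\ell_j)$ plus a constant. Hence
$$\Phi(c^\sharp)\le\frac T2\Big((c_j,q_j^2)+2\nu^2\|\nabla q_j\|_2^2\Big)+\lambda n\ln\frac1{\ell_j}+C.$$
By (4.4) and (4.19),
$$J_j\le-\frac{\gamma T}{2\ell_j^2}+\lambda n\ln\frac1{\ell_j}+C\longrightarrow-\infty.$$
The equilibria for $g$ thus take infinitely many energy values. ∎

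## 5. Examples

**Example 5.1.** Let $n=2$, and let $u=(U(x_2),0)$ be a shear flow. The function $e^{2\pi ix_2}$ is an eigenfunction, so $\mu(u)=4\pi^2$. Theorem 3.2 gives $\kappa_*(Au)=4\pi^2\nu^2$ for every $A$: a shear does not raise the threshold at all.

In contrast, weakly mixing fields have $\mu(u)=\infty$, and smooth relaxation enhancing fields on the torus are described in Ref. [13]. Theorems 3.1 and 3.4 need only a small dissipation time. They therefore also apply to the fast cellular flows with small cells studied in Ref. [15].

**Example 5.2.** Let $V$ be continuous on $\Omega$ and $\kappa>0$. For $0<\alpha<2/n$, the coupling $V(x)-\kappa(1+m)^\alpha$ satisfies Assumption 3.1 with arbitrarily small $\theta>0$, by Young's inequality and (2.5). Thus Theorem 3.4 applies for every $\kappa$.

The experiments in Ref. [3] use the congestion term $L_1\min\{m,L_2\}$. Consider its attractive version in two dimensions,
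$$g(x,m)=V(x)-\kappa\min\{m,L_2\},\qquad0<L_2\le\infty.$$
For finite $L_2$, Theorem 3.1 gives uniqueness for any $\kappa$ once $\tau$ is small, with a threshold that depends on $L_2$.

By (2.5), condition (3.2) holds with $\theta=\kappa C_2/(2\nu^2)$. Here $C_2=2/\|Q\|_2^2$, where $Q$ is the ground state of $\Delta Q-Q+Q^3=0$ in $\mathbb R^2$ [18]. Hence, if
$$\kappa<\nu^2\|Q\|_2^2\approx11.7\,\nu^2,$$
one sufficiently mixing drift gives uniqueness for all horizons and all $L_2$, including $L_2=\infty$.

## 6. Conclusion

We studied when a steady incompressible advection term can replace monotonicity in an LS-MFG on the torus. For bounded $L^2$-Lipschitz couplings, the fields whose large multiples do so are exactly the relaxation enhancing ones (Theorems 3.1 and 3.3). For uniform data and small amplitudes, we identified the critical Lipschitz constant (Theorem 3.2). For local attraction of at most critical growth in dimension $n\ge2$, the relative bound $\theta=1$ is the threshold below which fast mixing always gives uniqueness (Theorems 3.4 and 3.5).

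The case $\theta=1$ remains open. The coupling in Theorem 3.5 depends on $x$, so it does not show that the constant in Example 5.2 is optimal for that particular family. Terminal couplings and compressible drifts are also left for future work.

## Appendix

### Proof of Proposition 2.1

Let $y(t)=(P_t-\Pi)\varphi$. Then $\|y(t)\|_1\le2\|\varphi\|_1$ and $\frac{\mathrm d}{\mathrm dt}\|y\|_2^2=-2\nu\|\nabla y\|_2^2$. Nash's inequality for mean-zero functions, $\|y\|_2^{2+4/n}\le C\|\nabla y\|_2^2\|y\|_1^{4/n}$, gives
$$\|P_t-\Pi\|_{1\to2}\le C(\nu t)^{-n/4}.$$
The same estimate for $P_t^*$ bounds $\|P_t-\Pi\|_{2\to\infty}$. Composition gives the kernel bound, and hence $\tau_\infty\le C/\nu$.

The inequality $\|P_t-\Pi\|_{2\to2}\le\sup|p_t-1|$ gives $\tau\le\tau_\infty$. Finally, $P_{(k+2)\tau}-\Pi=(P_\tau-\Pi)^{k+2}$ gives
$$\sup|p_{(k+2)\tau}-1|\le C(\nu\tau)^{-n/2}2^{-k}.$$
Choosing the least $k\ge0$ for which the right-hand side is at most $\frac12$ proves the last estimate. ∎

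### Proof of (2.5)

Choose finitely many smooth $\zeta_i$, each supported in an embedded ball, with $\sum_i\zeta_i^2=1$. Then
$$\sum_i\|\nabla(\zeta_iq)\|_2^2=\|\nabla q\|_2^2+\int_\Omega q^2\sum_i|\nabla\zeta_i|^2.\tag{A.1}$$
Put $r=1+2/n$. The triangle inequality, the inequality on $\mathbb R^n$, and Hölder's inequality for sums give
$$\|q^2\|_r\le C_n^{1/r}\sum_i\|\nabla(\zeta_iq)\|_2^{2/r}\|\zeta_iq\|_2^{2-2/r}\le\Big(C_n\sum_i\|\nabla(\zeta_iq)\|_2^2\Big)^{1/r}\|q\|_2^{2-2/r}.$$
Raising this to the power $r$ and using (A.1) proves (2.5). ∎

## References

[1] J.-M. Lasry and P.-L. Lions, Mean field games, *Jpn. J. Math.* 2 (2007).

[2] O. Guéant, Mean field games equations with quadratic Hamiltonian: a specific approach, arXiv:1106.3269.

[3] D. Inoue, Y. Ito, T. Kashiwabara, N. Saito and H. Yoshida, A fictitious-play finite-difference method for linearly solvable mean field games, arXiv:2204.07278.

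[4] P. Cardaliaguet and S. Hadikhanloo, Learning in mean field games: the fictitious play, *ESAIM Control Optim. Calc. Var.* 23 (2017).

[5] M. Bardi and M. Fischer, On non-uniqueness and uniqueness of solutions in finite-horizon mean field games, arXiv:1707.00628.

[6] A. Briani and P. Cardaliaguet, Stable solutions in potential mean field game systems, arXiv:1612.01877.

[7] M. Cirant and E. Continelli, Uniqueness of solutions to MFG systems with large discount, arXiv:2510.09280.

[8] F. Delarue, Restoring uniqueness to mean-field games by randomizing the equilibria, arXiv:1804.03561.

[9] M. Cirant and A. Porretta, Long time behaviour and turnpike solutions in mildly non-monotone mean field games, arXiv:2101.09965.

[10] A. Cecchin, G. Conforti, A. Durmus and K. Eichinger, The exponential turnpike phenomenon for mean field game systems: weakly monotone drifts and small interactions, arXiv:2409.09193.

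[11] M. Cirant and D. Tonon, Time-dependent focusing mean-field games: the sub-critical case, *J. Dynam. Differential Equations* 31 (2019).

[12] M. Cirant and D. Ghilli, Existence and non-existence for time-dependent mean field games with strong aggregation, arXiv:2011.00798.

[13] P. Constantin, A. Kiselev, L. Ryzhik and A. Zlatoš, Diffusion and mixing in fluid flow, *Ann. of Math.* 168 (2008).

[14] A. Kiselev and X. Xu, Suppression of chemotactic explosion by mixing, *Arch. Ration. Mech. Anal.* 222 (2016).

[15] G. Iyer, X. Xu and A. Zlatoš, Convection-induced singularity suppression in the Keller–Segel and other non-linear PDEs, *Trans. Amer. Math. Soc.* 374 (2021).

[16] B. Gess, R. S. Gvalani and A. Martini, Ergodicity for SPDEs driven by divergence-free transport noise, arXiv:2601.22056.

[17] J. Nash, Continuity of solutions of parabolic and elliptic equations, *Amer. J. Math.* 80 (1958).

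[18] M. I. Weinstein, Nonlinear Schrödinger equations and sharp interpolation estimates, *Comm. Math. Phys.* 87 (1983).

[19] B. Franke, C.-R. Hwang, H.-M. Pai and S.-J. Sheu, The behavior of the spectral gap under growing drift, *Trans. Amer. Math. Soc.* 362 (2010).

[20] R. Holley and D. Stroock, Logarithmic Sobolev inequalities and stochastic Ising models, *J. Stat. Phys.* 46 (1987).

[21] D. Wei, Diffusion and mixing in fluid flow via the resolvent estimate, *Sci. China Math.* 64 (2021).

[22] L. Caffarelli, R. Kohn and L. Nirenberg, First order interpolation inequalities with weights, *Compositio Math.* 53 (1984).
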